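\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\oP}{\bar{\mathbb{P}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}

\title{An Elementary Proof of Strong Duality for Robust Hypothesis Testing with Sinkhorn Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sinkhorn robust test of Wang and Xie rests on a strong duality theorem, which exchanges an infimum over detectors with a supremum over distributions.
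We give a short, self-contained proof of this theorem.
After a small quadratic penalty is added to the risk, a single inequality shows both that the best responses to nearly least favorable distributions converge and that their limit is robust.
No minimax theorem, separation theorem, Lagrange multiplier, or weak compactness is needed.
The proof covers all admissible radii and all generating functions, including those that take the value $+\infty$.
\end{abstract}

\section{Introduction}

Robust hypothesis testing asks for a detector that works well when the distribution under each hypothesis is only known to lie in an uncertainty set.
The usual way to study this problem is to exchange the minimization over detectors with the maximization over distributions, so that the inner problem becomes a test between two simple hypotheses.
Both variables are infinite-dimensional, and the exchange has to be justified.

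Such justifications are known for several kinds of uncertainty sets.
Huber~\cite{huber} found explicit least favorable distributions (LFDs) for contamination neighborhoods.
For randomized tests between dominated convex sets, the result goes back to Kraft~\cite{kraft}, who credited Le Cam and used the Hahn--Banach theorem.
Larsson, Ramdas, and Ruf~\cite{lrr} recently treated undominated sets by applying Fan's minimax theorem~\cite{fan} to finitely additive measures.
For Wasserstein balls, the exchange is established in~\cite{gao,xie}, where the LFDs have finite support.

We consider the Sinkhorn uncertainty sets of Wang and Xie~\cite{wx}, whose main result is the exchange for a convex surrogate risk~\cite[Proposition~1]{wx}.
Their argument uses a formula for the optimal risk from~\cite{gao}, an entropic reformulation of the LFD problem, an infinite-dimensional conic duality theorem~\cite[Theorem~2.165]{bs}, and the duality theorem of Sinkhorn distributionally robust optimization (DRO), which they recall from~\cite{wgx} as their Theorem~1.
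Later works justify other exchanges over Sinkhorn balls by compactness.
Reference~\cite{nonconvex} combines the theorems of Prokhorov and Sion~\cite{sion} on a compact sample space, and~\cite{cescon} proves weak compactness of the balls for lower semicontinuous costs with a growth condition.
Neither assumption is made in~\cite{wx}.

In this paper, we prove the theorem of~\cite{wx} by constructing a nearly minimax detector directly.
The paper makes two contributions.
\begin{enumerate}
\item We give a proof whose only tools, beyond densities and convex functions of one variable, are the completeness of $L^2$ and bounded convergence. It has two steps:
\begin{enumerate}
\item[(I)] For bounded detectors with a quadratic penalty, we obtain a minimax detector as a limit of best responses.
\item[(II)] We show that the bound and the penalty cost arbitrarily little.
\end{enumerate}
\item We show that, for real-valued generating functions, the same proof applies to all dominated convex uncertainty sets.
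\end{enumerate}

Step~(I) adapts two known ideas.
Making the payoff strictly convex and following the unique best response along a segment is a classical way to prove minimax theorems~\cite[Chapter~VI]{et}. Isobe and Shimoyama~\cite{is} carry it out without compactness when the payoff is also strongly concave.
Replacing a maximizer, which need not exist, by a Cauchy argument along a maximizing sequence is the method of Tops{\o}e~\cite{topsoe} for the maximum entropy game.
We claim no novelty for either idea. Our point is that together they replace all of the duality theory above.

Section~\ref{sec:setup} recalls the testing problem.
Section~\ref{sec:method} derives the theorem from three lemmas, Section~\ref{sec:app} gives an extension and an example, and Section~\ref{sec:conclusion} concludes.
The lemmas are proved in full in the Appendix.

\textit{Notations:}
The index $k$ ranges over $\{0,1\}$.
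All functions are measurable, and $0\cdot\infty=0\log 0=0$.
We write $\bP\ll\mu$ for absolute continuity, and call two measures equivalent if they have the same null sets.

\section{Problem Setup}\label{sec:setup}

Observations lie in $\Omega\subseteq\bR^d$.
Under hypothesis $H_k$ we have training samples $x_1^k,\ldots,x_n^k$, with empirical distribution $\hP_k$, and an uncertainty set $\cP_k$.
A \emph{detector} is a function $T:\Omega\to\bR$, and it decides for $H_0$ where $T\ge0$.
Its errors are measured with a convex surrogate.

\begin{definition}[Generating Function]
A function $\ell:\bR\to[0,\infty]$ is called a generating function if it is convex and non-decreasing, with $\ell(0)=1$ and $\ell(t)\to0$ as $t\to-\infty$.
\end{definition}

For a pair of distributions $P=(\bP_0,\bP_1)$, the risk of $T$ and the optimal risk are
\[
\Phi(T;P)=\bE_{\bP_0}[\ell(-T)]+\bE_{\bP_1}[\ell(T)],
\qquad
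\Phi^*(P)=\inf_{T:\,\Omega\to\bR}\Phi(T;P).
\]
The risk is non-negative and affine in $P$, and $\Phi(0;P)=2$.

\subsection{Preliminaries about Sinkhorn Uncertainty Sets}

Fix a cost function $c$, a nonzero reference measure $\nu$ on $\Omega$, and $\eps>0$.
As in~\cite{wx}, we assume that every training sample $x$ satisfies
\begin{equation}\label{eq:assume}
0\le c(x,\cdot)<\infty\quad\nu\text{-a.e.},
\qquad
Z(x):=\int e^{-c(x,z)/\eps}\diff\nu(z)<\infty.
\end{equation}
The first condition is written there as $\nu\{z:0\le c(x,z)<\infty\}=1$. We state it as full measure so as to include Lebesgue measure, which is the choice made in~\cite{wx}.
By~\eqref{eq:assume}, $Z(x)>0$ and $\nu$ is $\sigma$-finite.

\begin{definition}[Sinkhorn Distance]
The Sinkhorn distance $\cW_\eps(\hP_k,\bP)$ is the infimum of
\[
J_k(g)=\int\big(cg+\eps g\log g\big)\diff(\hP_k\otimes\nu)
\]
over all $g$ that are densities, with respect to $\hP_k\otimes\nu$, of couplings of $\hP_k$ and $\bP$.
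It is $+\infty$ if there is no such $g$.
\end{definition}

Here transport cost and relative entropy are written under one integral, as in~\cite[Appendix~A]{wx}.
The integrand is at least $-\eps e^{-c/\eps}$, so $J_k(g)$ is well defined in $(-\infty,\infty]$.
Given radii $\rho_k$, put
\[
\cP_k=\{\bP:\ \cW_\eps(\hP_k,\bP)\le\rho_k\},
\qquad
\bar\rho_k=\rho_k+\eps\int\log Z\diff\hP_k,
\qquad
\cC=\cP_0\times\cP_1.
\]
The next lemma is all that we use about these sets.
Its content is standard; see~\cite[Proposition~2]{cescon} for convexity and~\cite{wx} for the pair $\bar P$.

\begin{lemma}[Convexity and Domination]\label{lem:sets}
Suppose that~\eqref{eq:assume} holds and $\bar\rho_0,\bar\rho_1\ge0$. Then $\cC$ is convex, and there is a probability measure $\mu$ with two properties:
\begin{enumerate}
\item $\bP\ll\mu$ for every $\bP\in\cP_0\cup\cP_1$;
\item some pair $\bar P=(\oP_0,\oP_1)\in\cC$ has both components equivalent to $\mu$.
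\end{enumerate}
\end{lemma}

\section{Methodology}\label{sec:method}

This section proves the following theorem, whose hypotheses are in force throughout.
We first solve a penalized problem exactly, and then compare it with the original one.

\begin{proposition}[Strong Duality {\cite[Proposition~1]{wx}}]\label{prop:main}
Suppose that~\eqref{eq:assume} holds and $\bar\rho_0,\bar\rho_1\ge0$. Then, for every generating function $\ell$,
\begin{equation}\label{eq:main}
\inf_{T:\,\Omega\to\bR}\ \sup_{P\in\cC}\ \Phi(T;P)=\sup_{P\in\cC}\ \Phi^*(P).
\end{equation}
\end{proposition}

We denote the right-hand side by $V$, so that $0\le V\le2$.

\subsection{Step 1: Exchange of Infimum and Supremum under a Penalty}

Take $\eta>0$ and an interval $I=[-M,M]$, $M\ge0$, such that the restriction of $\ell$ to $I$ is finite and continuous.
Let $\cT$ be the set of detectors with values in $I$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$.
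Define
\[
F(T,P)=\Phi(T;P)+\eta\|T\|^2,
\qquad
W=\sup_{P\in\cC}\ \inf_{T\in\cT}F(T,P).
\]
Since $0\in\cT$, we have $0\le W\le2$.

\begin{lemma}[Penalized Robust Detector]\label{lem:core}
There is $T^*\in\cT$ such that $F(T^*,Q)\le W$ for all $Q\in\cC$.
\end{lemma}

The idea is to mix a small amount of an arbitrary pair $Q$ into a nearly least favorable pair $P$.
The optimal penalized risk cannot rise above $W$.
This forces the best response to the mixture to do well against $Q$, and also to stay close to the best response to $P$, which does not depend on $Q$.
Inequality~\eqref{eq:key} in the Appendix expresses both facts.

\subsection{Step 2: Removing the Bound and the Penalty}

Clipping a detector to a long interval barely increases its risk. This gives the last lemma.

\begin{lemma}[Clipping]\label{lem:clip}
For every $\delta\in(0,1)$, the parameters $M$ and $\eta$ of Step~1 can be chosen so that
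\[
W\le\frac{V+\delta}{1-\delta}+3\delta.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:main}]
The inequality ``$\ge$'' in~\eqref{eq:main} holds because $\Phi(T;P)\ge\Phi^*(P)$.
Conversely, choose $M$ and $\eta$ by Lemma~\ref{lem:clip} and $T^*$ by Lemma~\ref{lem:core}. Since $\Phi\le F$,
\[
\sup_{Q\in\cC}\Phi(T^*;Q)\le W\le\frac{V+\delta}{1-\delta}+3\delta.
\]
The right-hand side tends to $V$ as $\delta\to0$.
\end{IEEEproof}

\begin{remark}[Comparison with Other Proofs]
The proof uses none of the four ingredients of~\cite{wx} listed in the Introduction.
It does not require LFDs to exist, and it needs no separate case for $\bar\rho_k=0$, where Slater's condition fails.

The shortest alternative known to us is to invoke a general minimax theorem.
One still needs Lemma~\ref{lem:sets}, and a reduction such as Lemma~\ref{lem:clip}, because detectors are unbounded and $\ell$ need not be finite or lower semicontinuous.
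One then applies three further results: the weak compactness of closed bounded convex subsets of $L^2$, the weak lower semicontinuity of continuous convex functionals, and the theorem of Fan~\cite{fan} or Sion~\cite{sion}, which performs the exchange itself.
The proof of Lemma~\ref{lem:core} replaces all three by one inequality, used twice.
\end{remark}

\section{Applications}\label{sec:app}

We record an extension and an example. Neither is needed for Proposition~\ref{prop:main}.

\subsection{General Dominated Uncertainty Sets}

The Sinkhorn distance enters only through Lemma~\ref{lem:sets}.
Moreover, property~2 of that lemma is used only to deal with infinite values of $\ell$. If $\ell$ is real-valued, any $\bar P\in\cC$ serves in the proof of Lemma~\ref{lem:clip}.
For such $\ell$, therefore, \eqref{eq:main} holds for any two nonempty convex sets dominated by a $\sigma$-finite measure: take for $\mu$ an equivalent probability measure.

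For the hinge function $\ell(t)=(1+t)_+$, clipping to $[-1,1]$ never increases the risk.
Substituting $\phi=(1-T)/2$ then turns~\eqref{eq:main} into the Kraft--Le Cam formula (see~\cite[Theorem~1.1]{lrr}),
\[
\inf_{\phi:\,\Omega\to[0,1]}\ \sup_{P\in\cC}\big\{\bE_{\bP_0}[\phi]+\bE_{\bP_1}[1-\phi]\big\}
=1-\inf_{P\in\cC}\mathrm{TV}(\bP_0,\bP_1).
\]

\subsection{Ties among Optimal Detectors}

A detector that is optimal for a pair of LFDs need not be robust, as observed for Wasserstein balls in~\cite[Section~3.3]{xie}.
The same happens here.
Take the hinge function, $\Omega=\bR$ with Lebesgue measure, $c(x,z)=(x-z)^2/2$, $\eps=n=1$, $x_1^0=x_1^1=0$, and $\bar\rho_0=\bar\rho_1=a^2/2$ with $a>0$.
Both uncertainty sets equal $\{\bP:D_{\mathrm{KL}}(\bP\|\cN(0,1))\le a^2/2\}$.
Hence $V=2$, and $(\cN(0,1),\cN(0,1))$ is least favorable.

For $|T|\le1$ we have $\Phi(T;P)=2-\bE_{\bP_0}[T]+\bE_{\bP_1}[T]$.
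So $T=\mathrm{sign}$ is optimal for this pair, but its risk exceeds $2$ at $(\cN(-a,1),\cN(a,1))\in\cC$.
The argument in~\cite[Appendix~A]{wx} bounds the worst-case risk of every detector by a Lagrangian evaluated at one fixed saddle point.
At the saddle point given by the pair above and zero multipliers, that bound would be $2$, so this step needs a repair.
In our proof, the penalty removes such ties.

\section{Conclusion}\label{sec:conclusion}

We proved strong duality for Sinkhorn robust testing from the convexity and domination of the uncertainty sets, by taking a limit of penalized best responses.
These responses are computed pointwise from the densities, so the penalty may also be useful for extracting a detector from numerically computed LFDs.

\appendices
\section{Proofs of the Lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sets}]
The functional $J_k$ is convex, and the marginals of a coupling are linear in its density.
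Hence $\cW_\eps(\hP_k,\cdot)$ is convex, and so is $\cP_k$.
Every $\bP\in\cP_k$ is the second marginal of a measure with a density with respect to $\hP_k\otimes\nu$, so $\bP\ll\nu$.

The density $g(x,z)=e^{-c(x,z)/\eps}/Z(x)$ has first marginal $\hP_k$, and
\[
J_k(g)=-\eps\int\log Z\diff\hP_k=\rho_k-\bar\rho_k\le\rho_k.
\]
Its second marginal $\oP_k$ therefore lies in $\cP_k$. It is equivalent to $\nu$ because $g>0$ almost everywhere.
Take $\mu=\oP_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:core}]
\emph{Best responses.}
For $a_0,a_1\ge0$, the function $h(t)=a_0\ell(-t)+a_1\ell(t)+\eta t^2$ has a unique minimizer $\tau=\tau(a_0,a_1)$ on $I$.
The map $\tau$ is continuous, since any cluster point of minimizers minimizes the limiting function.
For $t\in I$ and $0<s<1$,
\[
h(\tau)\le h\big((1-s)\tau+st\big)\le(1-s)h(\tau)+sh(t)-\eta s(1-s)(t-\tau)^2.
\]
Subtracting $h(\tau)$, dividing by $s$, and letting $s\to0$ gives $h(t)\ge h(\tau)+\eta(t-\tau)^2$.

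For $P\in\cC$ with $\mu$-densities $(p_0,p_1)$, set $T_P=\tau(p_0,p_1)\in\cT$ and $\Delta(P)=W-F(T_P,P)$.
Integrating the last inequality against $\mu$ yields
\begin{equation}\label{eq:growth}
F(S,P)\ge W-\Delta(P)+\eta\|S-T_P\|^2\qquad\text{for all }S\in\cT.
\end{equation}
In particular $T_P$ minimizes $F(\cdot,P)$, so $\inf_{\cC}\Delta=0$ by the definition of $W$.

\emph{The key inequality.}
Let $P,Q\in\cC$ and $m\ge1$. Put $R=(mP+Q)/(m+1)\in\cC$ and $S=T_R$. Then
\[
mF(S,P)+F(S,Q)=(m+1)F(T_R,R)\le(m+1)W,
\]
and~\eqref{eq:growth} gives
\begin{equation}\label{eq:key}
\boxed{\;F(S,Q)+m\eta\|S-T_P\|^2\le W+m\Delta(P).\;}
\end{equation}

\emph{The best responses converge.}
Take $m=1$ in~\eqref{eq:key}, and bound $F(S,Q)$ from below by~\eqref{eq:growth}. We obtain
\[
\tfrac{\eta}{2}\|T_P-T_Q\|^2\le\eta\|S-T_P\|^2+\eta\|S-T_Q\|^2\le\Delta(P)+\Delta(Q).
\]
Choose pairs $P^m\in\cC$ with $\Delta(P^m)\le m^{-2}$ for $m=1,2,\ldots$.
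Then $(T_{P^m})$ is Cauchy in $L^2(\mu)$, and its limit has a version $T^*\in\cT$.

\emph{The limit is robust.}
Fix $Q\in\cC$, apply~\eqref{eq:key} with $P=P^m$, and write $S_m$ for the corresponding $S$.
Since $F\ge0$ and $W\le2$,
\[
F(S_m,Q)\le W+\frac1m,
\qquad
\eta\|S_m-T_{P^m}\|^2\le\frac3m.
\]
Thus $S_m\to T^*$ in $L^2(\mu)$.
A subsequence converges $\mu$-a.e., and hence almost surely under both components of $Q$.
As $\ell$ is bounded and continuous on $I$, bounded convergence gives $F(T^*,Q)\le W$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:clip}]
The set $D=\{t:\ell(t)+\ell(-t)<\infty\}$ is a symmetric interval containing $0$. Let $b=\sup D\in[0,\infty]$.
We choose $M$ with
\[
\ell(-M)\le\inf_D\ell+\delta.
\]
If $b=0$, take $M=0$.
Otherwise take $M\in(0,b)$ large enough, which is possible because $\ell$ is non-decreasing and, being finite and convex on $(-\infty,b)$, continuous there.
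In both cases the restriction of $\ell$ to $I=[-M,M]$ is finite and continuous.
Take $\eta=\delta/(1+M^2)$.

Let $\pi(t)$ be the point of $I$ nearest to $t$. Either $\pi(t)\le t$ or $\pi(t)=-M$. As $\pi$ is odd and $D$ is symmetric, it follows that
\begin{equation}\label{eq:clip}
\ell(\pm\pi(t))\le\ell(\pm t)+\delta\qquad\text{for all }t\in D.
\end{equation}

Now let $P\in\cC$. Since $(1-\delta)P+\delta\bar P\in\cC$, the definition of $V$ provides a detector $T$ with
\[
(1-\delta)\,\Phi(T;P)+\delta\,\Phi(T;\bar P)\le V+\delta.
\]
The second term is finite and both components of $\bar P$ are equivalent to $\mu$, so $T\in D$ holds $\mu$-a.e.
Hence, by~\eqref{eq:clip}, the detector $\pi\circ T\in\cT$ satisfies
\[
F(\pi\circ T,P)\le\Phi(T;P)+2\delta+\eta M^2\le\frac{V+\delta}{1-\delta}+3\delta.
\]
Since $P\in\cC$ was arbitrary, the same bound holds for $W$.
\end{IEEEproof}

\end{document}
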